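# Heteroscedastic Data with Arbitrary Fixed Noise: A Sharp Threshold for Recovering a One-Dimensional Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal Component Analysis (PCA) estimates a subspace from noisy samples, and its known phase transitions rest on a probabilistic model of the noise. This paper shows that heteroscedasticity can replace that model. We consider a one-dimensional signal with random coefficients, observed with $c>1$ samples per dimension. The noise in each sample is an arbitrary fixed vector, multiplied by a known level drawn at random from a finite set. The only constraint on these vectors is a bound on the variance left along the subspace after the best linear cancellation. We find the exact threshold for obtaining nonvanishing expected squared correlation with the signal. Above it, one estimator succeeds for every such noise matrix. Polynomial time suffices if the residual noise also has a bounded fourth moment. Below it, with Gaussian coefficients, every estimator fails for some such noise matrix. The threshold is a simple function of the mean and variance of the per-sample signal-to-noise ratios.

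## I. Introduction

PCA looks for a signal in the directions where the samples vary most. This works when the noise is spread evenly over all directions. Measured noise often contains interference, repeated artifacts and outliers, any of which can dominate the leading components. It is therefore important to know how much of the theory survives without a noise model.

For heteroscedastic samples, whose noise levels differ, the theory for white noise is well developed. Hong, Balzano and Fessler [1] found the asymptotic recovery of a one-dimensional subspace by PCA. They observed, and proved in [2], that unequal noise levels degrade it at a fixed average variance. Optimal sample weights were derived in [3] and information-theoretic limits in [4].

Later work relaxes whiteness. The noise may have a known covariance [5], [6], or independent entries with unknown variances [7], [8]. For Gaussian noise of unknown covariance, accompanied by noise-only samples, the transition of the generalized eigenvalues is also known [9]–[11]. Each of these results uses the randomness of the noise vectors.

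This paper lets the noise vectors be deterministic. They need no bound on their norms, spectrum or coherence. We prove that a sharp threshold still exists, and that Gaussian noise with a suitably chosen covariance is the worst case. The estimator uses the fact that the noise scales with the known levels while the signal does not. With equal levels, worst-case recovery is impossible at every amplitude. Thus the imbalance that hurts PCA in [1] is what makes recovery possible here.

Several ingredients have precedents.

- Identification through changing variances is classical [12], [13].
- With one finite noise level and noise-only samples, our formula reduces to the Gaussian threshold of [9]. Thresholds of the same form, and the alternating product that we iterate, appear in phase retrieval with Haar sensing matrices [14], [15].
- Such products are understood for certain matrices with uniformly small entries [16], [17]. Separating the sparse part of a matrix from a part that behaves freely is related to [18].
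- Constant-length walks followed by a convex program are used for robust community detection in [19].
- Our lower bound follows the triangular-group strategy of [20] and the conditional second moment method of [21].

The main new step is a reduction of an *arbitrary* projection matrix to one with small entries that loses nothing in the threshold.

Section II states the model and the main result, with an example. Section III describes the estimator, and Section IV contains the proof. Section V examines how the threshold depends on the parameters. Section VI discusses limitations and extensions.

## II. Main result

We observe noise levels $\eta_1,\dots,\eta_n$ and samples
$$y_i=\theta u z_i+\eta_i\varepsilon_i\in\mathbb R^d,\tag{1}$$
where

- $\theta>0$ is the amplitude, and the unknown vector $u\neq0$ spans the subspace,
- the coefficients $z_i$ are iid with mean zero, unit variance and finite fourth moment,
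- the $\eta_i$ are iid, independent of $z$, and equal $\sigma_\ell>0$ with probability $p_\ell>0$, for $\ell=1,\dots,L$, and
- $E=[\varepsilon_1,\dots,\varepsilon_n]$ is an unknown **deterministic** matrix.

The amplitude and the two distributions stay fixed while $n/d\to c>1$. Let $\bar s$ and $\varsigma^2$ be the mean and variance of the signal-to-noise ratio $s_i=\theta^2/\eta_i^2$.

Some measure of noise strength is needed. Let $e\in\mathbb R^n$ be the shortest vector in $\{E^Tw:w^Tu=1\}$. This is the noise left by the best linear filter that passes the signal unchanged. Define
$$\mathcal N(\nu)=\{(u,E):\|e\|^2\le\nu^2(n-d)\},$$
and let $\mathcal N(\nu,\kappa)$ be the subset on which also $\sum_ie_i^4\le\kappa\nu^4n$.

For example, if the $\varepsilon_i$ are iid $N(0,\Psi)$ and $u^T\Psi^{-1}u=1$, then $\|e\|^2$ is $\chi^2_{n-d+1}$. So white noise with a unit vector $u$ corresponds asymptotically to $\nu=1$. Random noise that is independent of $(z,\eta)$ is covered by conditioning on it.

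Let $X=[y_1/\eta_1,\dots,y_n/\eta_n]$, with pseudoinverse $X^+$. We measure the recovery of the coefficients and of the subspace by
$$\mathcal R_z=\cos^2(\hat z,z),\qquad \mathcal R_u=\cos^2(X^+\hat u,X^+u),$$
where the cosine with a zero vector is zero. The second quantity compares $\hat u$ and $u$ after whitening by $XX^T$. Whitening is natural because the classes are invariant under all invertible changes of coordinates. If $XX^T$ has condition number $k$, then $(XX^T)^{-1}\hat u$ has ordinary squared cosine at least $\mathcal R_u/k$ with $u$.

**Theorem 1.** *Consider the condition*
$$(c-1)\,\varsigma^2>(\nu^2+\bar s)^2.\tag{2}$$

1. *If (2) holds, there is a randomized estimator with*
$$\liminf_{n\to\infty}\ \inf_{\mathcal N(\nu)}\ \mathbb E\min(\mathcal R_z,\mathcal R_u)>0.$$
2. *If (2) holds, then for each $\kappa$ there is a randomized polynomial-time estimator with the same property on $\mathcal N(\nu,\kappa)$.*
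3. *If the reverse strict inequality holds and the $z_i$ are Gaussian, then every estimator satisfies*
$$\inf_{\mathcal N(\nu,4)}\mathbb E\,\mathcal R_z\to0\quad\text{and}\quad\inf_{\mathcal N(\nu,4)}\mathbb E\,\mathcal R_u\to0.$$

Estimators may depend on the fixed model parameters. Running time counts arithmetic operations.

**Example calculation.** Take $\nu=1$ and the parameters of the example in [1]: $c=5$, $\theta=2$, $p=(0.2,0.8)$ and $\sigma=(1,2)$.

1. The signal-to-noise ratios are $4$ and $1$.
2. Their mean is $\bar s=1.6$ and their variance is $\varsigma^2=1.44$.
3. Condition (2) becomes $c>1+2.6^2/1.44\approx5.69$.

In white noise, PCA attains squared inner product $0.705$ at $c=5$ [1]. With Gaussian coefficients and worst-case noise of the same residual variance, no method recovers anything at $c=5$. At $c=6$, one method works for every noise matrix in the class.

## III. The estimator

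A natural attempt is to take an extreme generalized eigenvector of two weighted sample covariances. This can fail. Suppose that the filters $w\perp u$ produce, as $E^Tw$, the indicators of $d-1$ disjoint sets of bounded size. Many of these sets contain a single noise level by chance. Both extreme generalized eigenvalues are then attained by pure noise. Our estimator first removes such local structure.

Put $\gamma=1/c$, and define the *labels* $\xi_i=(s_i-\bar s)/\varsigma$. They are iid with mean zero and unit variance, and are bounded by a constant $\bar\xi$. Under (2) we can fix $\tau\in(0,1)$ and $\lambda_0>1$ with
$$(1-\tau)\,\frac{\varsigma}{\nu^2+\bar s}\,\frac{1-\gamma}{\sqrt{\gamma(1-\gamma)+\tau}}>\lambda_0.\tag{3}$$
The estimator also uses a large integer $m$ and a small $\delta>0$. Neither depends on $n$.

**Step 1: project.** Let $\Pi\in\mathbb R^{n\times n}$ be the orthogonal projection onto the row space of $X$.

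**Step 2: flatten.** Let $\psi(x)=\operatorname{sign}(x)(|x|-\delta)_+$ act entrywise, and let clip truncate eigenvalues to $[0,1]$. For $0\preceq P\preceq I$, set
$$\Lambda_0=\frac{\operatorname{tr}P}{n}I,\qquad\Lambda_{t+1}=\operatorname{clip}\big(\Lambda_t+\psi(P-\Lambda_t)\big).$$
Write $\Lambda(P)$ for the iterate at $t=\lceil\delta^{-3}\rceil$. Put $A=\Pi-\Lambda(\Pi)$.

**Step 3: amplify.** Place each index in a held-out set $\mathcal H$, independently with probability $\tau$. Let $\chi$ equal $1$ on $[0,2]$, equal $0$ on $[3,\infty)$, and be linear between. Define
$$\omega_i(A)=\frac{\chi(\max_j|A_{ij}|/\delta)}{(\tau+\sum_jA_{ij}^2)^{1/2}},\qquad W=\operatorname{diag}\big(1_{i\notin\mathcal H}\,\omega_i(A)\,\xi_i\big),$$
and set $K=\lambda_0^{-m}(AW)^m$.

**Step 4: search.** Define
$$\phi_\mu(x)=2\mu^2\big(\sqrt{1+x^2/\mu^2}-1\big),\qquad F_\mu(x)=\frac1n\sum_{i\in\mathcal H}\xi_i\phi_\mu(x_i).$$
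For part 1, choose $g$ to maximize $F_1(Kg)$ over $\|g\|\le2\sqrt n$. For part 2, obtain $g$ in this ball from the convex program of Section IV-G.

**Step 5: output.** With $x=Kg$, return $\hat z=P_{\mathcal H}x$ and $\hat u=XWx$. Here $P_{\mathcal H}$ keeps the coordinates in $\mathcal H$ and zeroes the rest.

The function $\phi_\mu$ is strictly convex and $2\mu$-Lipschitz, and it satisfies
$$|x^2-\phi_\mu(x)|\le\frac{x^4}{4\mu^2},\qquad|\phi_\mu(x)-\phi_\mu(y)|\le2|x||x-y|+(x-y)^2.\tag{4}$$

## IV. Proof of main result

Subsections A–D show that $K$ is close to a rank-one signal plus a matrix of small Frobenius norm. Subsections E–G extract the signal, proving parts 1 and 2. Subsections H and I prove part 3.

Replacing $(u,\theta)$ by $(tu,\theta/t)$ leaves the data unchanged and divides both $\nu^2$ and the $s_i$ by $t^2$. So we take $\nu=1$ in A–G.

All bounds are uniform over the noise class. The positive constants $C,c_1,c_2,\dots$ do not depend on $n$, $\delta$ or $m$, while $C_m$ may depend on $m$. Bounds are asserted for $\delta$ small given $m$, and $n$ large given both. We use three kinds of error terms, measured in norm for vectors and in operator norm for matrices:

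- $o_P$ tends to zero in probability as $n\to\infty$;
- $o_\delta$ does so as $n\to\infty$ and then $\delta\to0$;
- $o_*$ does so as $n\to\infty$, then $\delta\to0$, and then $m\to\infty$.

The nuclear norm is written $\|\cdot\|_*$.

### A. Isolate the signal in the row space

We have $X=u\zeta^T+E$ with $\zeta_i=\sqrt{s_i}\,z_i$. Let $\Pi_0$ project onto $V_0=\{E^Tw:w^Tu=0\}$, and let $R=I-\Pi_0$. Then $\operatorname{tr}R\ge n-d$, and $e\perp V_0$ by minimality. Put
$$N^2=\bar s\operatorname{tr}R+\|e\|^2\asymp n,\qquad b=(R\zeta+e)/N.$$
The row space of $X$ is $V_0\oplus\operatorname{span}(b)$. Since $w^TXb=0$ for every $w\perp u$, the vector $Xb$ is a multiple of $u$. Hence $X^+u$ is parallel to $b$ whenever $b\ne0$.

Let $S=\operatorname{diag}(s_i)$ and $\Xi=\operatorname{diag}(\xi_i)$, so that $S=\bar sI+\varsigma\Xi$. Suppose that a matrix $Y$ has bounded norm and depends only on $\eta$. The usual variance bound for quadratic forms in $z$ gives
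$$b^TYb=N^{-2}\big[\operatorname{tr}(SRYR)+e^TYe\big]+o_P.\tag{5}$$
In particular, $\|b\|=1+o_P$ and $\Pi=\Pi_0+bb^T+o_P$.

Since $\mathbb E(R\zeta)_i^4\le C$, we also have $\|b-e/N\|_\infty=o_P$. Thus the entries of $\Pi$ are uniformly within $o_P$ of those of the deterministic matrix $\Pi_1=\Pi_0+ee^T/N^2$. Note that $0\preceq\Pi_1\preceq I$.

### B. Find useful properties of the flattened matrix

**Lemma 1.** *For $0\preceq P\preceq I$,*
$$\|P-\Lambda(P)\|_F\le\|P-\Lambda_0\|_F,\qquad\|\psi(P-\Lambda(P))\|_F^2\le\delta^3n.$$
*For fixed $\delta$, if two such matrices satisfy $\max_{ij}|P_{ij}-P'_{ij}|\to0$, then $\|\Lambda(P)-\Lambda(P')\|\to0$, uniformly in $n$.*

*Proof.* The iteration alternates Frobenius projections onto two convex sets: the matrices entrywise within $\delta$ of $P$, and the matrices between $0$ and $I$. The distance from $\Lambda_t$ to the first set is $d_t=\|\psi(P-\Lambda_t)\|_F$, and alternating projections do not increase it. Both sets contain $P$, so
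$$\|P-\Lambda_{t+1}\|_F^2\le\|P-\Lambda_t\|_F^2-d_t^2.$$
Summing over $t$ and using $\|P-\Lambda_0\|_F^2\le n$ proves the two inequalities.

For the last claim, use induction on $t$. Since $\|P-\Lambda_t\|\le1$, each row of $\psi(P-\Lambda_t)$ has at most $\delta^{-2}$ nonzero entries. The symmetric matrix $\psi(P-\Lambda_t)-\psi(P'-\Lambda'_t)$ therefore has boundedly many nonzero entries per row. These tend to zero uniformly, so its operator norm does too. Finally, clip is uniformly continuous in operator norm on bounded sets, by polynomial approximation. ∎

It follows that
$$A=A_0+bb^T+o_P,\qquad A_0:=\Pi_0-\Lambda(\Pi_1),\tag{6}$$
where $A_0$ is deterministic and $\|A_0\|\le1$.

Let $\gamma_0=\operatorname{tr}\Pi_0/n\le d/n$. Since $\|\Pi_1-\Pi_0\|_F\le1$, Lemma 1 gives $\|A_0\|_F^2\le n\gamma_0(1-\gamma_0)+o(n)$. It also shows that at most $2\delta n$ rows of $A_0$ have an entry exceeding $2\delta$ in magnitude. Jensen's inequality for the convex function $(x,y)\mapsto x^2/\sqrt y$ now yields
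$$\frac1n\sum_i\omega_i(A_0)R_{ii}^2\ge\frac{(1-\gamma_0)^2}{\sqrt{\gamma_0(1-\gamma_0)+\tau}}-C\delta.\tag{7}$$

Call $\mathcal H$ *good* if the following three conditions hold:

- it contains every $i$ with $|e_i|>\delta^2N$;
- $\sum_{i\in\mathcal H}R_{ii}\ge\tau(n-d)/2$;
- $\sum_{i\notin\mathcal H}\omega_i(A_0)R_{ii}^2\ge(1-\tau)\sum_i\omega_i(A_0)R_{ii}^2-n^{2/3}$.

The first condition concerns at most $\delta^{-4}$ indices. The others hold with probability tending to one. So $\mathcal H$ is good with probability at least $\tau^{\delta^{-4}}-o(1)$. **From now through Subsection G, we condition on a good $\mathcal H$.**

Put $\omega_i=1_{i\notin\mathcal H}\,\omega_i(A_0)$ and $W_0=\operatorname{diag}(\omega_i\xi_i)$. For $i\notin\mathcal H$, row $i$ of $A-A_0$ has norm at most $\delta^2+o_P$. Hence $\|W-W_0\|\le C\delta+o_P$. The weights $\omega_i$ are deterministic and satisfy
$$\omega_i^2\le\tau^{-1},\qquad\omega_i^2\sum_j(A_0)_{ij}^2\le1,\qquad\omega_i|(A_0)_{ij}|\le C\delta.\tag{8}$$

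Finally, $N^2\le n(1-\gamma_0)(1+\bar s)$, and the left side of (3) is decreasing in $\gamma$. So (3) and (7) give
$$\lambda:=\frac{\varsigma}{N^2}\sum_i\omega_iR_{ii}^2\in[\lambda_0,C].\tag{9}$$
This is where the threshold condition enters.

### C. Bound the moments of alternating products

Let $\Gamma_j=W_0(A_0W_0)^j$, which is symmetric.

**Lemma 2.** *Let $0\le j\le m$, and let $B,B'$ be deterministic with $\|B'\|\le1$. Then*
$$|\mathbb E\operatorname{tr}(B\Gamma_j)|\le C_m\delta\|B\|_*,\qquad|\mathbb E\operatorname{tr}(\Xi R\Gamma_jR)|\le C_m\delta n\ \ (j\ge1).$$
*Moreover, $\mathbb E\operatorname{tr}(B\Gamma_jB'\Gamma_j)$ is within $C_m\delta\|B\|_*$ of*
$$\sum_{i_0,\dots,i_j}B_{i_0i_0}\Big(\prod_{t=1}^j\omega_{i_{t-1}}^2(A_0)_{i_{t-1}i_t}^2\Big)\omega_{i_j}^2B'_{i_ji_j}.\tag{10}$$

By (8), the sum (10) has magnitude at most $\tau^{-1}\|B\|_*\max_{i\notin\mathcal H}|B'_{ii}|$.

*Proof.* Each trace has the form $\operatorname{tr}(\Xi M_1\Xi M_2\cdots\Xi M_q)$ with deterministic $M_t$. Call the $j+1$ positions of $\Xi$ within one copy of $\Gamma_j$ a *run*. By (8), a matrix $M_t$ between consecutive positions of a run has entries at most $C\delta$ in magnitude. In the trace containing $R$, one copy of $R$ plays the role of $B$.

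The moment–cumulant formula writes the expectation as a sum over partitions of the $q$ positions with no singleton block. Each term is a product of cumulants of $\xi_1$, multiplied by
$$\sum_{i\text{ constant on blocks}}\ \prod_t(M_t)_{i_ti_{t+1}}.\tag{11}$$
A constraint $i_t=i_{t'}$ can be imposed by inserting the same diagonal matrix of independent random signs at positions $t$ and $t'$, and averaging. Impose all the constraints in this way, with independent sign matrices. This changes no norms. We claim that (11) is at most $C_m\delta\|B\|_*$ in two cases.

*Case 1: consecutive positions $t,t+1$ of a run share a block.* Then $M_t$ can be replaced by its diagonal, which has norm at most $C\delta$.

*Case 2: consecutive positions $t,t+1$ of a run have respective partners $t',t''$ in their blocks, in cyclic order $t,t+1,t',t''$.* Impose these two constraints explicitly as well. Then (11) is an average of sums
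$$\sum_{i,k}\pm(M_t)_{ik}\,P_{ki}\,P'_{ik}\,P''_{ki}.$$
One of the three products $P,P',P''$ has nuclear norm at most $C_m\|B\|_*$. The other two have operator norm at most $C_m$. Decompose the first into rank-one terms. If, say, $P''=xy^T$, Cauchy–Schwarz bounds the sum by
$$C\delta\Big(\sum_{i,k}P_{ki}^2x_k^2\Big)^{1/2}\Big(\sum_{i,k}P_{ik}'^2y_i^2\Big)^{1/2}\le C_m\delta\|x\|\|y\|.$$
The other placements are the same. This proves the claim.

Suppose that a block contains two positions $t<t'$ of one run, and choose such a pair with $t'-t$ minimal. If $t'=t+1$, Case 1 applies. Otherwise $t+1$ has a partner, which lies outside $[t,t']$ by minimality, and Case 2 applies. This covers every partition for the first two traces.

For the third trace, the remaining partitions match the two runs bijectively. Case 2 applies unless the matching reverses the order of positions. That one matching contributes (10). ∎

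### D. Express $K$ as a rank-one signal plus small terms

Averaging over $z$ gives $\mathbb E_z\,bb^T\preceq(CI+ee^T)/N^2$, a deterministic matrix of bounded trace. Lemma 2 therefore gives, for $j\le m$,
$$\mathbb E\|\Gamma_jb\|^2\le C,\qquad\mathbb E\|\Gamma_j\|_F^2\le Cn.\tag{12}$$
It is essential that $C$ does not grow with $j$.

Next we claim that
$$b^T\Gamma_0b=\lambda+o_\delta,\qquad b^T\Gamma_jb=o_\delta\quad(1\le j\le m).\tag{13}$$
Apply (5) with $Y=\Gamma_j$. Lemma 2 with $B=B'=ee^T/N^2$ gives $\mathbb E(e^T\Gamma_je/N^2)^2\le C_m\delta$, because $\mathcal H$ is good.

Changing one label changes $SR\Gamma_jR$ by a matrix of rank and norm at most $C_m$. Its trace thus has variance at most $C_mn$, by the Efron–Stein inequality. The mean of the trace is $N^2\lambda$ for $j=0$. For $j\ge1$ it is at most $C_m\delta n$ in magnitude, by Lemma 2. This proves (13).

Define
$$b_j=(A_0W_0)^jb,\qquad M=\sum_{j=0}^m\lambda^{-j}(A_0W_0)^j,\qquad r=\sqrt n\,Mb.$$
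By (12) and $\lambda\ge\lambda_0>1$,
$$\mathbb E\|b_j\|^2\le C,\qquad\mathbb E\|r\|^2\le Cn,\qquad\mathbb E\|M\|_F^2\le Cn.\tag{14}$$

Equations (6) and (13) give $AWb_0=\lambda b_0+b_1+o_\delta$, and $AWb_j=b_{j+1}+o_\delta$ for $j\ge1$. By induction,
$$(AW)^tb=\lambda^tMb-\sum_{t<j\le m}\lambda^{t-j}b_j+o_\delta\qquad(t\le m).\tag{15}$$
Substitute this into the telescoping identity
$$(AW)^m-(A_0W_0)^m=\sum_{j=0}^{m-1}(AW)^{m-1-j}b\,(\Gamma_jb)^T+o_\delta.$$
By (12) and (14), the sums in (15) contribute a matrix of expected norm at most $Cm^2$. Dividing by $\lambda_0^m$ yields
$$K=K_0+rh^T+o_*,\qquad K_0:=\lambda_0^{-m}(A_0W_0)^m,\tag{16}$$
for some vector $h$. The matrix $K_0$ depends only on the labels outside $\mathcal H$, and $\mathbb E\|K_0\|_F^2\le C\lambda_0^{-2m}n$.

Taking $t=m$ in (15) also shows that $r$ is nearly attainable in Step 4:
$$Kg_*=r+\sqrt n\,o_\delta,\qquad g_*:=\sqrt n\,(\lambda_0/\lambda)^mb.\tag{17}$$
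Here $\|g_*\|\le2\sqrt n$ with probability tending to one.

For $i\in\mathcal H$, write
$$r_i=a_i\zeta_i+r_i',\qquad a_i=\sqrt n\,(MR)_{ii}/N.\tag{18}$$
The pair $(a_i,r_i')$ is independent of $(\eta_i,z_i)$. In the expansion of $\sum_{\mathcal H}(MR)_{ii}$, the term $j=0$ is at least $\tau(n-d)/2$. The other terms are $\lambda^{-j}\operatorname{tr}(RP_{\mathcal H}A_0\Gamma_{j-1})$, which are $n\,o_\delta$ by Lemma 2 and Efron–Stein. Together with (14), this gives
$$\frac1n\sum_{\mathcal H}a_i\ge c_1+o_\delta,\qquad\mathbb E\sum_{\mathcal H}(a_i^2+r_i'^2)\le Cn.\tag{19}$$

### E. Show that a positive objective implies recovery

**Lemma 3.** *Fix $\mu,c_2,c_3>0$. For suitable $m$ and $\delta$, and all large $n$, the following holds with probability at least $1-c_3/2$. Every $g$ with $\|g\|\le2\sqrt n$ and $F_\mu(Kg)\ge c_2$ gives $\min(\mathcal R_z,\mathcal R_u)\ge1/C_m$ in Step 5.*

*Proof.* By (16), $x=Kg$ equals $K_0g+\alpha r+\sqrt n\,o_*$ uniformly in $g$, where $\alpha=h^Tg$.

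The labels in $\mathcal H$ are centered and independent of $K_0$. We apply symmetrization and then the contraction principle [22, Ch. 4]. The latter says that coordinatewise $l$-Lipschitz maps increase the expected supremum of a Rademacher sum by at most a factor $l$. This gives
$$\mathbb E\sup_{\|g\|\le2\sqrt n}F_\mu(K_0g)\le C\mu\,\mathbb E\|K_0\|_F/\sqrt n\le C\mu\lambda_0^{-m}.$$
The supremum is nonnegative, so it is $o_*$. Hence
$$F_\mu(x)\le C\mu|\alpha|\,\|r\|/\sqrt n+o_*.$$
By (14), outside an event of arbitrarily small probability, $F_\mu(x)\ge c_2$ forces $|\alpha|\ge c_4$, with $c_4$ independent of $m$.

For the coefficients, $\mathbb E\|K_0^TP_{\mathcal H}z\|^2\le\mathbb E\|K_0\|_F^2$. Concentration in $z$ and then in the held-out labels gives
$$z^TP_{\mathcal H}r=\mathbb E\sqrt{s_1}\,\sum_{\mathcal H}a_i+n\,o_P.$$
By (19), $|z^T\hat z|/n\ge c_4c_1\mathbb E\sqrt{s_1}+o_*$.

For the subspace, $K_0^TW_0b=\lambda_0^{-m}\Gamma_mb=o_*$. Also $b^TW_0r=\sqrt n(\lambda+o_\delta)$ by (13). Therefore $|b^TWx|/\sqrt n\ge c_4+o_*$.

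Both $\|\hat z\|$ and $\|Wx\|$ are at most $C_m\sqrt n$. Since $X^+\hat u=\Pi Wx$, $\Pi b=b$ and $X^+u\parallel b$, the lemma follows. ∎

It remains to show that Step 4 reaches a value $c_2$ on an event of probability $c_3$, with both constants independent of $m$ and $\delta$.

### F. Show that a positive objective is attained

Define
$$\Phi(a,t)=\mathbb E\big[\xi_1\phi_1(a\sqrt{s_1}z_1+t)\big].$$
For $a\neq0$, the function $y\mapsto\mathbb E\phi_1(ayz_1+t)$ is strictly convex and has derivative zero at $y=0$. So it is strictly increasing for $y>0$. Since $\xi_1$ is a centered increasing function of $s_1$, we get $\Phi(a,t)>0$. Also $\Phi(0,t)=0$, and $\Phi$ is continuous.

By (18), $\mathbb EF_1(r)=n^{-1}\mathbb E\sum_{\mathcal H}\Phi(a_i,r_i')$. Apply Cauchy–Schwarz and Markov's inequality to (19). With probability at least $1/2$, at least $n/C$ indices in $\mathcal H$ satisfy $1/C\le a_i\le C$ and $|r_i'|\le C$. By compactness, $\mathbb EF_1(r)\ge1/C$.

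On the other hand, $\mathbb EF_1(r)^2\le C$ by (14). So $F_1(r)$ exceeds a positive constant with probability bounded below. By (17), the same holds for $F_1(Kg_*)$, and hence for the maximum in Step 4.

Now fix $m$ and $\delta$ by Lemma 3. Multiplying by the probability that $\mathcal H$ is good proves **part 1**.

### G. Carry out the search in polynomial time

Assume now that $\sum_ie_i^4\le\kappa n$. We first show that $r$ has little energy in its large coordinates. For each $\epsilon>0$ there is a $\vartheta$, independent of $m$, such that
$$\mathbb E\sum_ir_i^2\,1_{|r_i|>\vartheta}\le\epsilon n.\tag{20}$$

By (14), the series $r=\sqrt n\sum_j\lambda^{-j}b_j$ has geometrically small tails in mean square. Property (20) is preserved by finite sums. So it suffices to prove it for $(A_0W_0)^jR\zeta$ and for $f=(A_0W_0)^je$, with $j$ fixed. The entries of the first vector have fourth moments at most $C_j$. For $j=0$, the claim for $f$ follows from the assumption.

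Let $j\ge1$, and let $J$ be a fixed set of indices. Apply Lemma 2 with $B=ee^T$ and $B'=A_0P_JA_0$. The sum (10) equals $\sum_{i\in J}v_i$, where $v$ is obtained from $(e_i^2)$ by $j$ multiplications with the matrix $((A_0)_{ik}^2\omega_k^2)$. This matrix has norm at most $\tau^{-1}$, so $\|v\|\le C_j\sqrt n$. Hence
$$\sum_{i\in J}\mathbb Ef_i^2\le C_j\big(\sqrt{|J|n}+\delta n\big).$$
Take $J=\{i:\mathbb Ef_i^2>\sqrt\vartheta\}$, which has at most $C_jn/\sqrt\vartheta$ elements.

A polynomial $f_i$ of degree $j$ in iid variables with a fixed finite law satisfies $\mathbb Ef_i^4\le C_j(\mathbb Ef_i^2)^2$ [23, Ch. 10]. The indices outside $J$ therefore contribute at most $C_jn/\vartheta$ to the truncated sum. This proves (20).

By (18) and (19),
$$\mathbb E\sum_{\mathcal H}\xi_ir_i^2=\varsigma\,\mathbb E\sum_{\mathcal H}a_i^2\ge4c_5n.$$
Choose constants in the following order:

- $t_1>0$ with $t_1\mathbb E\|r\|^2\le c_5n$, and $t_2=\bar\xi+\bar\xi^2/t_1$;
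- $\vartheta$ from (20), with $\epsilon=c_5/(\bar\xi+t_2)$;
- $t_3=c_5/(3\vartheta^4)$, and $\mu^2=\bar\xi/(4t_3)$.

None depends on $m$ or $\delta$. For $x\in\mathbb R^{\mathcal H}$ and $g\in\mathbb R^n$, define the quadratic form
$$\mathcal Q(x,g)=\sum_{\mathcal H}\big[(\xi_i-t_1)x_i^2-t_2(x_i-(Kg)_i)^2\big].$$
By (4),
$$\mathcal Q(x,g)-t_3\sum_{\mathcal H}x_i^4\le nF_\mu(Kg).\tag{21}$$

The estimator solves the following convex program, in which $Z$ is indexed by the coordinates of $(x,g)$:
$$\max_{Z\succeq0}\ \langle\mathcal Q,Z\rangle-3t_3\sum_{\mathcal H}(Z_{xx})_{ii}^2\quad\text{subject to}\quad\operatorname{tr}Z_{gg}\le4n,\ \ (Z_{xx})_{ii}\le\vartheta^2.$$
An additive accuracy of $o(n)$ is enough and takes polynomial time.

To bound the optimum from below, use the rank-one matrix formed from $x_i=r_i1_{|r_i|\le\vartheta}$ and $g_*$. With $Kg_*$ replaced by $r$, its objective has mean at least $c_5n$ and never exceeds $\bar\xi\vartheta^2n$. By (17), the replacement costs $n\,o_\delta$. So the optimum is at least $c_5n/3$ on an event of probability at least some $c_3>0$.

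To round the solution, write $Z=\sum_kv_kv_k^T$ with the $g$-parts of the $v_k$ mutually orthogonal. This can be arranged by an orthogonal change of any factorization. Set $(x,g)=\sum_k\pm v_k$ with independent random signs. Then $\|g\|^2=\operatorname{tr}Z_{gg}$, the second moment matrix is $Z$, and $\mathbb Ex_i^4\le3(Z_{xx})_{ii}^2$.

On the event above, (21) shows that $F_\mu(Kg)$ has mean at least $c_5/4$ over the signs. It is bounded by $C_m$, so it exceeds $c_5/8$ with probability at least $1/C_m$. Lemma 3, whose event does not involve these signs, completes the proof of **part 2**.

### H. Construct the least favorable noise

Assume the hypothesis of part 3. After rescaling, we may suppose that $\nu>1$ and
$$(c-1)\varsigma^2<(1+\bar s)^2.\tag{22}$$
For $0\le t\le\gamma$, define
$$\varrho=\frac{\gamma+\bar s}{1+\bar s},\qquad\beta=\frac{\varrho\bar s}{\gamma},\qquad a(t)=\bar s-\beta t,\qquad v(t)=\frac{\beta-\bar s}{a(t)^2}.$$
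The functions $a$ and $v$ are positive, and $\int_0^\gamma v=1$.

Let $u_0$ have independent entries $N(0,v_j)$, where $v_j=v(j/n)/n$. Let $G\in\mathbb R^{d\times n}$ be standard Gaussian. Let $T$ be a random lower triangular matrix with positive diagonal. All three are independent of each other and of $(z,\eta)$. Take
$$u=Tu_0,\qquad E=TG.$$
The residual $e$ does not depend on $T$. It is a standard Gaussian vector, projected onto an independent subspace of dimension $n-d+1$ and divided by $\|u_0\|=1+o_P$. Before this division, $\sum_ie_i^4$ has mean at most $3n$, and conditional variance $O(n)$ by the Gaussian Poincaré inequality. So $(u,E)\in\mathcal N(\nu,4)$ with probability tending to one. It suffices to bound the average recovery under this prior.

Apply Gram–Schmidt to the rows of $X_0=u_0\zeta^T+G$. This gives $X_0=T_0Q$, where $Q$ has orthonormal rows $q_1,\dots,q_d$. The data $X$ are a function of $(TT_0,Q)$.

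The triangular group is solvable, so it has Reiter's property [24]. That is, there is a sequence of laws for $T$ along which the total variation distance between $TT_0$ and $T$ tends to zero for each fixed $T_0$. For each $n$, dominated convergence lets us choose a law making $(TT_0,Q,z,\eta)$ within $1/n$ of $(T,Q,z,\eta)$ in total variation. For $\mathcal R_z$, we may therefore restrict attention to randomized estimators based on $(Q,\eta)$.

Let $\mathcal L(Q,\zeta)$ be the density of $Q$ given $\zeta$, relative to the uniform law on orthonormal frames. Put
$$D=\gamma\log\frac\gamma\varrho+(1-\gamma)\log\frac{1-\gamma}{1-\varrho}.$$

**Lemma 4.** *In probability, $\|Q\zeta\|^2/\|\zeta\|^2\to\varrho$ and $n^{-1}\log\mathcal L\to D/2$.*

*Proof.* Let $\alpha_j=q_j^T\zeta$ and $U_j=\|\zeta\|^2-\sum_{k\le j}\alpha_k^2$. Given $\zeta$, the rows of $X_0$ are independent $N(0,I+v_j\zeta\zeta^T)$. The vector $q_j$ is the direction of row $j$ after projecting out the earlier rows. Consequently
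$$\mathcal L=\prod_{j=1}^d(1+v_jU_{j-1})^{-1/2}\Big(1-\frac{v_j\alpha_j^2}{1+v_jU_{j-1}}\Big)^{-(n-j+1)/2}.$$

Also $\alpha_j^2/U_j=(1+v_jU_{j-1})f_j$, where the $f_j$ are independent ratios $\chi^2_1/\chi^2_{n-j}$. This is equivalent to the linear recursion
$$U_j^{-1}=U_{j-1}^{-1}+(U_{j-1}^{-1}+v_j)f_j.$$
We have $U_0/n\to\bar s$. The partial sums $\sum_{k\le j}f_k$ are uniformly within $o_P$ of $-\log(1-j/n)$. Solving the recursion shows that $n/U_j$ converges uniformly to the solution of
$$y'=\frac{y+v}{1-t},\qquad y(0)=1/\bar s,$$
which is $y=1/a$.

Thus $U_j/n=a(j/n)+o_P$ uniformly in $j$. This gives the first claim, and also $\max_j\alpha_j^2/n=o_P$. Since $1+va=\beta(1-t)/a$, the product formula gives
$$\frac2n\log\mathcal L\to\int_0^\gamma\Big[\frac{\beta-\bar s}{a}-\log\frac{\beta(1-t)}{a}\Big]dt=\Big[(1-t)\log\frac{\beta(1-t)}{a(t)}\Big]_0^\gamma=D.\qquad∎$$

### I. Bound the second moment

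Condition on noise levels whose proportions tend to the $p_\ell$. Write $s_{(\ell)}=\theta^2/\sigma_\ell^2$, and let $\zeta_{(\ell)}$ be the part of $\zeta$ in group $\ell$. Call $(Q,\zeta)$ *typical* if the two limits of Lemma 4 and the limits $\|\zeta_{(\ell)}\|^2/n\to p_\ell s_{(\ell)}$ all hold within $\epsilon_n$. For $\epsilon_n\to0$ slowly enough, this has probability tending to one.

Since $\hat z^Tz=(S^{-1/2}\hat z)^T\zeta$, it suffices to show that $\cos^2(f(Q),\zeta)\to0$ in probability for every sequence of unit vector functions $f$. Fix $\epsilon\in(0,1)$. Let $\pi_Q$ be the law of $\zeta$, multiplied by $\mathcal L(Q,\zeta)$ and restricted to typical pairs with $\cos^2(f(Q),\zeta)>\epsilon$. Denote its mass by $|\pi_Q|$. We must show that $\mathbb E_0|\pi_Q|\to0$, where the subscript means that $Q$ is uniform.

Write $t=\cos(\zeta,\zeta')$. Then
$$\iint t^2\,d\pi_Q\,d\pi_Q=\Big\|\int\frac{\zeta\zeta^T}{\|\zeta\|^2}\,d\pi_Q\Big\|_F^2\ge\epsilon^2|\pi_Q|^2.$$
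So the pairs with $t^2>\epsilon^2/2$ have mass at least $\epsilon^2|\pi_Q|^2/2$. It follows that
$$\mathbb E_0|\pi_Q|^2\le e^{nD+o(n)}\,\mathbb P_0\big(\text{both pairs typical},\ t^2>\epsilon^2/2\big),\tag{23}$$
where $Q,\zeta,\zeta'$ are independent under $\mathbb P_0$.

Let $H(t)=-\log(1-t^2)=\sum_{k\ge1}t^{2k}/k$. Split $\mathbb R^n$ into orthogonal pieces. Let $t_l$ be the cosine of $\zeta,\zeta'$ within piece $l$, and let $w_l$ be the product of their relative norms there. Then $t=\sum_lw_lt_l$ and $\sum_lw_l\le1$. Jensen's inequality gives $|t|^k\le\sum_lw_l|t_l|^k$. Applying Cauchy–Schwarz and summing the series, we obtain for any positive numbers $\pi_l$
$$H(t)\le\Big(\sum_l\frac{w_l^2}{\pi_l}\Big)\sum_l\pi_lH(t_l).\tag{24}$$

We use (24) twice. For the split into noise groups, with $\pi_\ell=p_\ell$, the first factor tends to
$$\rho_1=1+\varsigma^2/\bar s^2$$
on typical pairs. For the split into the row space of $Q$ and its complement, with weights $\gamma$ and $1-\gamma$, it tends to
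$$\rho_2=\frac{\varrho^2}\gamma+\frac{(1-\varrho)^2}{1-\gamma}=1+\frac{(c-1)\bar s^2}{(1+\bar s)^2}.$$

First fix $\zeta,\zeta'$. The compression $B$ of $Q^TQ$ to their span has the $2\times2$ matrix beta law [25], with density
$$\frac{e^{o(n)}}{\gamma^{d}(1-\gamma)^{n-d}}\,(\det B)^{(d-3)/2}\det(I-B)^{(n-d-3)/2}.$$
Let $t',t''$ be the cosines within the row space of $Q$ and its complement. On typical pairs,
$$\det B=(\varrho^2+o(1))\frac{1-t'^2}{1-t^2},\qquad\det(I-B)=\big((1-\varrho)^2+o(1)\big)\frac{1-t''^2}{1-t^2}.$$
By (24), for $t^2>\epsilon^2/2$ the conditional probability that both pairs are typical is at most
$$\exp\Big(-nD+\frac n2\big(1-\rho_2^{-1}+o(1)\big)H(t)\Big).$$

Next, the cosines $t_\ell$ within the noise groups are independent of the group norms. If group $\ell$ has $n_\ell$ samples, their joint density is $e^{o(n)}\prod_\ell(1-t_\ell^2)^{(n_\ell-3)/2}$. On the event in (23), inequality (24) bounds this density by $\exp(-\frac n2(\rho_1^{-1}+o(1))H(t))$.

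Condition (22) says that $(\rho_1-1)(\rho_2-1)<1$, or equivalently that $\rho_1^{-1}+\rho_2^{-1}>1$. Combining the last two bounds in (23) gives
$$\mathbb E_0|\pi_Q|^2\le\exp\Big(-\frac n2\big(\rho_1^{-1}+\rho_2^{-1}-1\big)H(\epsilon/\sqrt2)+o(n)\Big)\to0.$$
This proves the claim for $\mathcal R_z$.

Finally, suppose that some $\hat u$ keeps $\inf\mathbb E\,\mathcal R_u$ bounded below along a subsequence. Use the prior above for $n'=\lceil(1+\epsilon')n\rceil$ samples, with $\epsilon'$ so small that (22) still holds. Apply $\hat u$ to the first $n$ samples, whose noise lies in $\mathcal N(\nu,4)$ with probability tending to one. Let $X$ and $X_0$ now refer to these $n$ samples, and let $f$ be the direction of $X^+\hat u$. Set $\hat z_i=0$ for $i\le n$. For $i>n$, set
$$\hat z_i=f^TX^+y_i/\eta_i=(f^TX_0^+u_0)\,\zeta_i+f^TX_0^+G_{\cdot i}.$$

Because $c>1$, the matrix $X_0$ has bounded condition number with probability tending to one. Indeed, $\|X_0\|\le C\sqrt n$, and $X_0X_0^T$ dominates a standard Wishart matrix with $n-1$ degrees of freedom. The coefficient of $\zeta_i$ is then, in magnitude, at least $\sqrt{\mathcal R_u}/C$ times the standard deviation of the independent last term. So $\mathbb E\,\mathcal R_z$ stays bounded below under this prior, a contradiction. This proves **part 3**. ∎

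## V. Qualitative analysis

For Gaussian coefficients, Theorem 1 identifies the critical number of samples per dimension:
$$c_*=1+\frac{(\nu^2+\bar s)^2}{\varsigma^2}.$$

### A. Dependence on balance of noise variances

At a fixed mean signal-to-noise ratio, $c_*$ decreases as the ratios spread out. It diverges as they become equal. The preference for balanced noise found in [1], [2] therefore depends on trusting that the noise is white. Without that trust, imbalance is required.

### B. Dependence on amplitude and sample-to-dimension ratio

As $\theta\to\infty$, the critical ratio decreases to
$$1+\frac{(\mathbb E\,\eta^{-2})^2}{\operatorname{Var}(\eta^{-2})}.$$
Below this value no amplitude suffices. In white noise, by contrast, a strong enough signal is recovered at every $c$. For example, if the inverse noise variances have a coefficient of variation of $10\%$, then $c_*>101$ for every $\theta$.

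### C. Dependence on sample proportions

For two distinct levels, put $h_\ell=\nu^2+\theta^2/\sigma_\ell^2$. Then
$$c_*=1+\frac{(p_1h_1+p_2h_2)^2}{p_1p_2(h_1-h_2)^2}\ge\Big(\frac{h_1+h_2}{h_1-h_2}\Big)^2,$$
with equality when $p_1h_1=p_2h_2$. The best mixture thus has a majority of *noisier* samples. They serve as a reference against which the signal in the cleaner samples stands out.

## VI. Discussion and extensions

This paper found the exact worst-case threshold for recovering a one-dimensional signal when known random levels multiply arbitrary fixed noise vectors. The noise enters the threshold through a single number, its residual variance along the subspace. Sparsity, dependence and outliers cannot raise the threshold above its value for Gaussian noise of unknown covariance.

The result has limits. It guarantees a positive expected squared correlation, and it does not determine the best value. The constants in the estimator are not intended for practical use. The case of equality in (2) is not treated. The noise levels must be observed, and the noise vectors may not depend on them or on the coefficients.

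Two extensions seem especially natural. One is to remove the fourth moment condition from the polynomial-time result, where it is used only to prove (20). The other is to treat subspaces whose dimension grows in proportion to $d$, for which the signal is no longer a low-rank change of the row space.
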